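# Finite-sample limits of empirical likelihood weighting and the price of auxiliary information under capture–recapture sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood weighting (ELW) combines a subsample of big data with known moments, and its asymptotic variance never increases when a moment is added. We ask how much precision $d$ known moments can deliver in finite samples, for a given Poisson capture–recapture plan on a known sample space. The benchmark is the local Hellinger modulus $\Omega_F(s)$, which governs the two-point lower bound at the true distribution $F$. First, we show that one auxiliary mean can make ELW inconsistent along a sequence of populations, and that admitting at most $d+1$ unsampled support points repairs it. For every convex loss with a scalar parameter, every plan with positive inclusion probabilities and every $t>0$, the repaired estimator has error at most $\Omega_F(8d+3t)$ with probability at least $1-2e^{-t}$. Only integrability is assumed. Vector parameters are treated under a curvature condition. Second, we prove that no estimator can remove the term of order $d$, even for the mean of a binary response under uniform sampling. For means, with $d\ge 92$ and $3\le t\le d$, the smallest multiple of $\Omega_F(t)$ that can be guaranteed in all problems lies between $d/(160t)$ and $11d/t$. Third, we convert these bounds into sample size requirements for a scalar parameter.

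*Keywords:* Auxiliary information; Big data; Empirical likelihood; Hellinger modulus; Lower bound; M-estimation.

## 1 Introduction

When a dataset is too large for a model to be fitted directly, one can fit it to a subsample and use inexpensive full-data summaries to recover some of the lost precision. Fan, Liu, Liu and Qin (2022) developed this strategy for M-estimation with convex losses. They draw a capture–recapture sample and weight it by empirical likelihood, subject to the known sampling fraction and to known auxiliary moments. Their ELW estimator extends that of Liu and Fan (2021) and is asymptotically at least as efficient as inverse probability weighting (IPW). Su, Wang and Wang (2023) studied the choice of moments in parametric models, and Chiba and Morikawa (2026) derived efficiency bounds under survey designs. These efficiency results are asymptotic.

Two questions remain. The first is whether ELW is close to the best possible estimator at a given sample size, particularly when inclusion probabilities are tiny or auxiliary variables have outliers. The second is whether auxiliary information is free. The asymptotic variance contains no penalty for the number of moments, so it does not reveal whether one estimator can exploit all of them at every distribution.

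The usual finite-sample benchmark is a Hellinger modulus of continuity. For a linear functional on a convex model, the *largest* modulus over the model determines the minimax risk, under regularity conditions and with constants free of the dimension (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). The value of an auxiliary variable depends on the true distribution, however, so the relevant benchmark here is the *local* modulus, in the spirit of Cai and Low (2015). Compton and Valiant (2025) showed that the local two-point rate for a location parameter is nearly attainable in some nonconvex shape classes and unattainable in others. We are not aware of a corresponding answer for general moment models, which are convex.

Our upper bound uses an established device, namely that a constrained likelihood may place mass outside the sample (Cappé et al., 2013; Grendár and Špitalský, 2017). The closest work is Karampatziakis, Langford and Mineiro (2020). They use this device with the single constraint that importance weights have mean one, and they bound the finite-sample bias in terms of the largest possible weight. We allow any number of constraints and unbounded weights, and we bound the whole error by the local modulus.

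Throughout, the plan is given, the sample space is known, and $d$ moments, counting the sampling fraction, are known exactly. In this setting we obtain three results.

1. We give an example in which ELW fails, and we show that a completed version attains the local modulus after an increase of order $d$ in its argument. For a scalar parameter this needs only convexity and integrability. For a vector parameter we obtain a confidence region under the same conditions, and an error bound under an added curvature condition.

2. We prove that the increase of order $d$ is unavoidable in the worst case, for all estimators. The example is built from an error-correcting code. In it, the moments reduce the local modulus by a factor of order $d$, yet no estimator improves on the rate of the subsample mean. This determines the worst-case price of $d$ moments for estimating a mean, up to absolute constants.

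3. For a scalar parameter, we derive a subsample size that guarantees a prescribed precision, and we show that neither of its two terms can be dropped in general.

Section 2 introduces the setting and the benchmark. Sections 3 and 4 give the upper and lower bounds, Section 5 treats sample sizes, and Section 6 discusses limitations. The proofs are collected in the supplementary material at the end.

## 2 Empirical likelihood weighting and its benchmark

### 2.1 Setup and ELW

Let $Z_1,\dots,Z_N$ be independent observations from $F$ on a known measurable space $\mathcal Z$ whose singletons are measurable. We write $Gf=\int f\,dG$. The loss $\ell(z,\theta)$ is finite and convex in $\theta\in\mathbb R^q$, the risk under $G$ is $R_G(\theta)=G\ell(\cdot,\theta)$, and the target $\theta_0$ minimizes $R_F$. In a *mean problem*, $q=1$ and $\ell(z,\theta)=\theta^2-2\theta g(z)$, so that $\theta_0=Fg$.

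Two independent Poisson captures select unit $i$ with probabilities $\alpha_{10}$ and $\pi(Z_i)$. Its overall inclusion probability is $\varphi(Z_i)=1-(1-\alpha_{10})\{1-\pi(Z_i)\}$. Let $S$ be the set of selected units and let $n=|S|$. An estimator may use the selected records, their capture histories and all known quantities, and it may be randomized.

**Assumption 1.** The plan is known, and $0<\varphi\le1$ on $\mathcal Z$. The functions $\ell(\cdot,\theta)$ and a given function $h:\mathcal Z\to\mathbb R^{d-1}$ are $F$-integrable. The values $F\varphi=\alpha_0$ and $Fh=0$ are known.

This assumption is in force throughout. Put $n_0=N\alpha_0$ and $h_e=(\varphi-\alpha_0,h^\top)^\top\in\mathbb R^d$. Let $\mathcal G$ be the cone of finite measures that integrate $h$ and every $\ell(\cdot,\theta)$. The distributions compatible with the known information form the model
$$
\mathcal M=\{G\in\mathcal G: G1=1,\ Gh_e=0\}.
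$$

The ELW weights maximize $\prod_{i\in S}p_i$ subject to $\sum_{i\in S}p_i\delta_{Z_i}\in\mathcal M$. When positive feasible weights exist, the maximizer has the form $\hat p_i=1/[n\{1+\hat\lambda^\top h_e(Z_i)\}]$. The estimator $\hat\theta_{\rm ELW}$ minimizes $\sum_{i\in S}\hat p_i\ell(Z_i,\theta)$. Theorem 2 of Fan et al. (2022) gives its asymptotic variance $\Sigma_{\rm ELW}/N$ for a fixed distribution and plan, a regular loss and a positive-definite matrix $B_{hh}=F(h_eh_e^\top/\varphi)$.

### 2.2 The local modulus

Under $G\in\mathcal M$, a selected record has law $\varphi G/\alpha_0$. We compare $G$ with $F$ through the Hellinger affinity of these laws:
$$
\rho(G)=\frac1{\alpha_0}\int\varphi\sqrt{dG\,dF},\qquad
\Delta(G)=n_0\{1-\rho^2(G)\}.
$$
Let $\mathcal B(s)=\{G\in\mathcal M:\Delta(G)\le s\}$, and write $\Delta(\mathcal Q)=\inf_{G\in\mathcal Q}\Delta(G)$ for a set $\mathcal Q$. The local modulus is
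$$
\Omega_F(s)=\sup\{\|\theta-\theta_0\|:\theta\text{ minimizes }R_G\text{ for some }G\in\mathcal B(s)\}.
$$
By the reverse Minkowski inequality, $\rho^2$ is concave and positively homogeneous on $\mathcal G$. Hence $\mathcal B(s)$ is convex. In a mean problem, replacing $G$ by $F+(G-F)/A$ gives
$$
\Omega_F(As)\le A\,\Omega_F(s),\qquad A\ge1. \tag{1}
$$

The next statement is the classical two-point bound of Le Cam (1973), written in this notation.

**Proposition 1.** Suppose that $\alpha_0\le1/2$. Let $G\in\mathcal M$, and let $\theta_G$ be a minimizer of $R_G$ with $\|\theta_G-\theta_0\|>2\eta$. Then every estimator $\breve\theta$ satisfies
$$
\max\{\mathbb P_F(\|\breve\theta-\theta_0\|>\eta),\ \mathbb P_G(\|\breve\theta-\theta_G\|>\eta)\}\ge4^{-\Delta(G)-1}.
$$

Thus no error bound below $\Omega_F(s)/2$ can hold throughout $\mathcal B(s)$ with failure probability below $4^{-s-1}$.

Two elementary bounds, proved in Section S.1, relate the modulus in a mean problem to familiar quantities. For any row vector $K$, the residual $f=g-\theta_0-Kh_e$ satisfies
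$$
\Omega_F(s)\le\left\{\frac{8s\,F(f^2/\varphi)}N\right\}^{1/2}+\frac{2s}N\sup_{\mathcal Z}\frac{|f|}\varphi. \tag{2}
$$
When $\Sigma_{\rm ELW}$ is defined, it equals the minimum of $F(f^2/\varphi)$ over $K$. If $0\le g\le1$, we also have
$$
\Omega_F(s)\le\inf_{c>0}\left[F(\varphi<c)+\left\{\frac{8s}N\,F\frac{I(\varphi\ge c)}\varphi\right\}^{1/2}\right]. \tag{3}
$$
This is the bias–variance bound for trimming at the best threshold. It remains informative when $F(1/\varphi)=\infty$.

### 2.3 A failure of ELW

**Example 1.** Let $Z=(Y,X)$, where $X$ is uniform on $\{-1,1\}$ and independent of $Y$. Take $\varphi=\alpha_0(1+X/2)$ with $\alpha_0\le1/2$. The response equals $1/(2\epsilon)$ with probability $\epsilon$, and is otherwise uniform on $\{-1,1\}$. Its mean is the auxiliary information, so $h=Y-1/2$. The target is $\theta_0=\mathbb P(Y>0)=(1+\epsilon)/2$.

Let $n_0\to\infty$ and $n_0\epsilon\to0$. With probability tending to one, the subsample contains all four points $(\pm1,\pm1)$ and no outlier. Positive feasible weights then exist, and every feasible weight vector gives total mass $3/4$ to $\{Y=1\}$. Hence $\hat\theta_{\rm ELW}=3/4$, although $\theta_0\to1/2$. In contrast, (3) gives $\Omega_F(s)\le(11s/n_0)^{1/2}$.

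The population changes with $n_0$, so the example does not contradict the asymptotic theory. It does show that no method that calibrates exactly on the selected records alone can attain the modulus in general.

## 3 Completed ELW estimation

### 3.1 The estimator

For $G\in\mathcal G$, define the empirical likelihood ratio
$$
L(G)=\sup\left\{\prod_{i\in S}\frac{np_i\varphi(Z_i)}{\alpha_0}:\ p_i\ge0,\ \sum_{i\in S}p_i\delta_{Z_i}\le G\right\},
$$
with $L(G)=1$ if $n=0$. Write $L(\mathcal Q)=\sup_{G\in\mathcal Q}L(G)$, with $L(\emptyset)=0$. Let $\hat F$ be any member of $\mathcal M$ such that
$$
L(\hat F)\ge L(\mathcal M)/2. \tag{4}
$$
The *completed ELW estimator* $\hat\theta$ is any minimizer of $R_{\hat F}$.

The factor $1/2$ ensures that $\hat F$ always exists. By Carathéodory's theorem, the remainder $\hat F-\sum_{i\in S}p_i\delta_{Z_i}$ can be replaced by at most $d+1$ atoms with the same mass and the same integral of $h_e$. So $d+1$ additional support points suffice. The construction involves no trimming threshold and no confidence level.

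Completion need not change anything in regular problems. If $1+\hat\lambda^\top h_e\ge0$ on $\mathcal Z$, the arithmetic–geometric mean inequality shows that the ELW weights already maximize $L$ over $\mathcal M$. Suppose that $F$ and the plan are fixed, $\alpha_{10}>0$, $B_{hh}$ is positive definite and $h$ is bounded on $\mathcal Z$. With $e_1$ the first coordinate vector, $\alpha_0\hat\lambda-e_1$ is the usual empirical likelihood multiplier for the mean-zero vectors $h_e(Z_i)/\varphi(Z_i)$, $i\in S$. It tends to zero in probability (Owen, 2001). Therefore $1+\hat\lambda^\top h_e\to\varphi/\alpha_0$ uniformly, and ELW itself satisfies (4) with probability tending to one.

### 3.2 Finite-sample error bounds

Call $\mathcal Q$ a *moment set* if $\mathcal Q=\{G\in\mathcal M:Gg\in\mathcal C\}$, where $\mathcal C$ is convex and $g$ is a finite vector of functions integrable under every member of $\mathcal G$.

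**Theorem 1.** Under Assumption 1, every moment set $\mathcal Q$ satisfies
$$
\mathbb P_F(\hat F\in\mathcal Q)\le\exp[\{8d-\Delta(\mathcal Q)\}/3].
$$

**Theorem 2.** Suppose that Assumption 1 holds and $q=1$. Let $t>0$ be such that $\Omega_F(8d+3t)<\infty$. With probability at least $1-2e^{-t}$, the estimator $\hat\theta$ exists and every choice of it satisfies
$$
|\hat\theta-\theta_0|\le\Omega_F(8d+3t).
$$

Theorem 2 covers means, quantiles and expectiles for every $N$. It needs no lower bound on the inclusion probabilities, no second moments and no condition on $B_{hh}$. In Example 1 it restores the rate $n_0^{-1/2}$.

For a vector parameter we use a curvature condition.

**Theorem 3.** Suppose that Assumption 1 holds. Let $\kappa\ge1$, $t>0$ and $s=8d+3q\log(208\kappa)+3t$, and let $r\ge\Omega_F(s)$ be positive and finite. Suppose that, for some $\mu>0$ and every $G\in\mathcal B(s)$, the risk $R_G$ has a minimizer $\theta_G$ with
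$$
\mu(\|\theta-\theta_G\|^2-r^2)\le R_G(\theta)-R_G(\theta_G)\le\kappa\mu(\|\theta-\theta_G\|^2+r^2) \tag{5}
$$
whenever $\|\theta-\theta_0\|\le16\sqrt\kappa\,r$. Then, with probability at least $1-e^{-t}$, the estimator $\hat\theta$ exists and every choice of it satisfies $\|\hat\theta-\theta_0\|\le4\sqrt\kappa\,r$.

Condition (5) holds if the Hessians of these risks have eigenvalues in $[2\mu,2\kappa\mu]$ on the indicated ball. The terms $r^2$ allow some nonsmoothness.

A confidence region needs no curvature. Let $\dot\ell(z,\theta)$ be a measurable subgradient of the loss with $F\dot\ell(\cdot,\theta_0)=0$. Define
$$
\mathcal M_\theta=\{G\in\mathcal M:G\dot\ell(\cdot,\theta)=0\},\qquad
\hat\Theta_t=\{\theta:\log L(\mathcal M_\theta)\ge-7(d+q)-2t\}.
$$

**Theorem 4.** Under Assumption 1, for every $q\ge1$ and $t>0$:

(a) $\mathbb P_F(\theta_0\in\hat\Theta_t)\ge1-e^{-t}$;

(b) $\mathbb P_F(\theta\in\hat\Theta_t)\le e^{-t}$ for each fixed $\theta$ with $\|\theta-\theta_0\|>\Omega_F\{7(d+q)+3t\}$.

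### 3.3 Case with full-data moments

In practice the moments are averages over the big data. Theorems 1–4 also hold conditionally on $Z_1,\dots,Z_N$, with the same constants. One takes $F$ to be the empirical distribution, $\alpha_0$ to be the average inclusion probability and $h$ to be centered at its full-data mean. The target is then the full-data M-estimator. In this version one may take $\mathcal Z=\{Z_1,\dots,Z_N\}$, so that completion adds at most $d+1$ records to the subsample.

## 4 The price of auxiliary information

Proposition 1 involves the modulus at an argument of order $t$, whereas Theorem 2 uses $8d+3t$. The next theorem shows that this difference is not a defect of empirical likelihood.

**Theorem 5.** Let $d\ge92$, and consider any uniform plan $\varphi\equiv\alpha_0$ with $n_0\ge d$. There exist a finite space $\mathcal Z$, an auxiliary function $h:\mathcal Z\to\mathbb R^{d-1}$, a response $g:\mathcal Z\to\{-1,1\}$ and a finite family $\mathcal F\subset\mathcal M$ such that, in the mean problem for $g$:

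(a) for every $F\in\mathcal F$ and $s>0$,
$$
\Omega_F(s)\le\frac{40\,s}{d\sqrt{n_0}};
$$

(b) every estimator $\breve\theta$ satisfies
$$
\max_{F\in\mathcal F}\ \mathbb P_F\left(|\breve\theta-Fg|\ge\frac1{4\sqrt{n_0}}\right)\ge\frac14.
$$

In the construction, each distribution carries a codeword of length proportional to $d$, and the target is a parity of the encoded message. The moment constraints force any change in the target to disturb many coordinates of the codeword, which makes the modulus small. The subsample reveals enough coordinates to distinguish two specified codewords, but too few to determine the parity. Hiding a parity in this way is the idea behind secret sharing with linear codes (Massey, 1993).

To summarize both bounds, let $\Gamma(d,t)$ be the infimum of the constants $A>0$ with the following property. In every mean problem with $d$ known moments, some estimator satisfies
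$$
\mathbb P_F\{|\breve\theta-Fg|>A\,\Omega_F(t)\}\le2e^{-t}\quad\text{for all }F\in\mathcal M.
$$
The estimator may be tailored to the problem and to $t$.

**Corollary 1.** For all $d\ge1$ and $t>0$, $\Gamma(d,t)\le3+8d/t$. For $d\ge92$ and $3\le t\le d$,
$$
\frac d{160\,t}\le\Gamma(d,t)\le\frac{11\,d}t.
$$
The upper bounds are achieved by completed ELW.

Thus, although the model is convex and the functional is linear, the local two-point rate can be too optimistic by a factor proportional to the number of constraints. It is never too optimistic by a larger order.

## 5 Sample size determination

Fan et al. (2022) use a normal approximation to choose $n_0$ so that
$$
\mathbb P_F(|\breve\theta-\theta_0|\le\eta)\ge1-a. \tag{6}
$$
We give a finite-sample counterpart for $q=1$. Fix the shape $\varphi/\alpha_0$ of the plan, so that $\mathcal M$ and $\rho$ do not depend on $n_0$. Define
$$
\mathcal I_F(\eta)=\inf\{1-\rho^2(G):G\in\mathcal M,\ R_G\text{ has a minimizer farther than }\eta\text{ from }\theta_0\}.
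$$

**Corollary 2.** Suppose that Assumption 1 holds, $q=1$ and $0<a<1$.

(a) Completed ELW satisfies (6) whenever $n_0\,\mathcal I_F(\eta)>8d+3\log(2/a)$.

(b) If $\alpha_0\le1/2$ and some estimator satisfies (6) for every distribution in $\mathcal M$ and each of its risk minimizers, then $n_0\,\mathcal I_F(2\eta)\ge\log_4(1/a)-1$.

(c) In the problem of Theorem 5, with $\eta=1/(8\sqrt{n_0})$, every $F\in\mathcal F$ has $n_0\,\mathcal I_F(\eta)\ge d/320$. Nevertheless, for $a<1/4$, no estimator satisfies (6) throughout $\mathcal F$.

A generally valid sample size rule based on $\mathcal I_F$ must therefore charge for the number of moments as well as for the confidence level. Like an asymptotic variance, $\mathcal I_F$ depends on the unknown distribution. We do not study its estimation from the first capture.

## 6 Discussion

For a scalar parameter and a given plan, completed ELW attains the local modulus at an argument of order $d+t$, and no estimator can reduce the dependence on $d$ in general. The lower bound is a worst-case statement. It uses rare records with a large influence on the auxiliary moments, and it does not say that every set of moments incurs this cost.

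Several restrictions should be kept in view. We have not optimized the plan or the numerical constants. The lower bounds concern independent observations with known population moments, whereas the upper bounds also hold conditionally on the big data. For $q>1$, our point-estimation bound needs (5), and we do not claim that its dependence on $q$ or $\kappa$ is sharp. The modulus can be infinite for an unbounded response that the moments do not control, as in Bahadur and Savage (1956). Finally, finding the additional support points requires an optimization over $\mathcal Z$, whose computational cost and numerical performance we have not examined.

## Supplementary material: proofs

Put $P=\varphi F/\alpha_0$. For every nonnegative measurable $u$,
$$
\mathbb E\prod_{i\in S}u(Z_i)=\{1+\alpha_0(Pu-1)\}^N\le\exp\{n_0(Pu-1)\}. \tag{7}
$$
In the conditional setting of Section 3.3, the expectation equals $\prod_{i=1}^N[1+\varphi(Z_i)\{u(Z_i)-1\}]$ and has the same upper bound. The proofs of Theorems 1–4 use the sampling mechanism only through this bound, so they cover both settings. All random suprema below are controlled by measurable bounds, and the statements hold in outer probability if measurability fails.

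### S.1 Proofs of Proposition 1 and of (2) and (3)

The set $S$ has the same law under $F$ and $G$. Given $S$, the selected records are independent, with law $P$ under $F$ and law $Q=\varphi G/\alpha_0$ under $G$. Given the records, the capture histories have a known law. The two conditional experiments therefore have affinity $\rho^n$, where $\rho=\rho(G)$.

For densities $f_0$ and $f_1$, the Cauchy–Schwarz inequality gives $\int\min(f_0,f_1)\ge(\int\sqrt{f_0f_1})^2/2$. Hence the two error probabilities of any test sum to at least
$$
\tfrac12\mathbb E\rho^{2n}=\tfrac12\{1-\Delta(G)/N\}^N\ge\tfrac12\,4^{-\Delta(G)}.
$$
The last step uses $\Delta(G)/N\le\alpha_0\le1/2$. Applying this to the test that selects $G$ when $\|\breve\theta-\theta_0\|>\eta$ proves Proposition 1.

Now let $G\in\mathcal B(s)$. Then $\int(\sqrt{dQ}-\sqrt{dP})^2=2(1-\rho)\le2s/n_0$. If $y=\alpha_0f/\varphi$ is bounded, then
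$$
Gf-Ff=\int y(\sqrt{dQ}-\sqrt{dP})^2+2\int y\sqrt{dP}\,(\sqrt{dQ}-\sqrt{dP}).
$$
In absolute value, the first term is at most $(2s/N)\sup|f/\varphi|$ and the second is at most $\{8sF(f^2/\varphi)/N\}^{1/2}$. Taking $f=g-\theta_0-Kh_e$ proves (2), which is trivial if $y$ is unbounded.

For (3), take $f=gI(\varphi\ge c)$. The first term is then nonnegative, and $Gg-Fg\ge Gf-Ff-F(\varphi<c)$. This bounds $Gg-Fg$ from below. The same argument for $1-g$ bounds it from above. ∎

### S.2 Three lemmas

The first lemma is a form of Lagrange duality that needs no compactness.

**Lemma 1.** Let $x$ be a finite vector of functions integrable under every member of $\mathcal G$. Let $\mathcal Q=\{G\in\mathcal G:Gx\in\mathcal C\}$ with $\mathcal C$ convex, and let $G_0\in\mathcal Q$. Let $E$ be the linear span of the support of the image of $G_0$ under $x$. Put $\mathcal Z_0=\{z:x(z)\in E\}$, and let $\mathcal G_0$ consist of the members of $\mathcal G$ concentrated on $\mathcal Z_0$.

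Suppose that $T:\mathcal G\to[0,\infty)$ is concave and positively homogeneous, and that $T\le\tau<\infty$ on $\mathcal Q$. Then there is a function $v=\lambda^\top x$, nonnegative on $\mathcal Z_0$, such that
$$
T(G)\le Gv\quad(G\in\mathcal G_0),\qquad Gv\le\tau\quad(G\in\mathcal Q\cap\mathcal G_0).
$$

*Proof.* The subsets
$$
\{(Gx,r):G\in\mathcal G_0,\ r<T(G)\},\qquad\{(Gx,r):G\in\mathcal Q\cap\mathcal G_0,\ r\ge\tau\}
$$
of $E\times\mathbb R$ are nonempty and convex. They are disjoint because membership of $\mathcal Q$ depends only on $Gx$. So there are a nonzero $(\lambda,\gamma)\in E\times\mathbb R$ and a constant $c$ such that $\gamma r-\lambda^\top Gx$ is at most $c$ on the first set and at least $c$ on the second. Letting $r\to\infty$ in the second set shows that $\gamma\ge0$.

If $\gamma=0$, then $\lambda^\top Gx\ge\lambda^\top G_0x$ for all $G\in\mathcal G_0$. Taking $dG=\{1-\operatorname{sign}(\lambda^\top x)\}dG_0$ gives $G_0|\lambda^\top x|=0$. Then $\lambda$ is orthogonal to $E$, so $\lambda=0$, a contradiction.

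We may thus take $\gamma=1$, so that $T(G)-Gv\le c$ on the cone $\mathcal G_0$. Homogeneity gives $T(G)\le Gv$ and $c\ge0$. The second set then gives $Gv\le\tau$ on $\mathcal Q\cap\mathcal G_0$. Taking point masses shows that $v\ge0$ on $\mathcal Z_0$. ∎

The second lemma adapts the construction of tests against convex alternatives due to Le Cam (1973) and Birgé (1983).

**Lemma 2.** Every moment set satisfies $\mathbb E L(\mathcal Q)\le\exp\{-\Delta(\mathcal Q)\}$.

*Proof.* Assume that $\mathcal Q$ is nonempty, and take $x=(1,h_e^\top,g^\top)^\top$. Choose $G_0\in\mathcal Q$ so that $E$ has the largest possible dimension. Every $G\in\mathcal Q$ is concentrated on $\mathcal Z_0$, since otherwise $(G+G_0)/2$ would give a larger span.

Apply Lemma 1 with $T=\rho^2$ and $\tau=1-\Delta(\mathcal Q)/n_0$, and put $w=\alpha_0v/\varphi$. For $\epsilon>0$, let $u=1/(w+\epsilon)$ on $\mathcal Z_0$ and $u=0$ elsewhere. The measure $dG=u^2dF$ belongs to $\mathcal G_0$, so
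$$
(Pu)^2=\rho^2(G)\le Gv=P(wu^2)\le Pu.
$$
Hence $Pu\le1$.

Now let $G\in\mathcal Q$ and $\sum_{i\in S}p_i\delta_{Z_i}\le G$. If some selected $Z_i$ lies outside $\mathcal Z_0$, then $p_i=0$. Otherwise,
$$
\sum_{i\in S}\frac{p_i\varphi(Z_i)}{\alpha_0}\{w(Z_i)+\epsilon\}\le Gv+\epsilon\le\tau+\epsilon.
$$
The arithmetic–geometric mean inequality therefore gives, in both cases,
$$
L(\mathcal Q)\le\prod_{i\in S}(\tau+\epsilon)u(Z_i).
$$
By (7), the right side has expectation at most $\exp\{n_0(\tau+\epsilon-1)\}$. Let $\epsilon\downarrow0$. ∎

The third lemma controls the likelihood of the true model. Agrawal, Koolen and Juneja (2021) obtain related time-uniform inequalities by mixing over the multiplier, with thresholds that grow logarithmically in the sample size. We need a fixed-sample bound without that growth. The proof localizes the shrinking argument used for universal portfolios (Cover, 1991; Blum and Kalai, 1999).

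**Lemma 3.** $\mathbb E\{L(\mathcal M)^{-1/2}\}\le e^{3.3d}$.

*Proof.* Put $m=h_e/\varphi$, so that $Pm=0$. Let $\mathcal K$ be the set of vectors $\lambda$ in the span of the support of $m$ under $P$ such that $1+\lambda^\top m\ge0$ almost surely. This set is closed and convex, and it contains zero.

It is also bounded. Indeed, a recession direction $\lambda$ satisfies $\lambda^\top m\ge0$ and $P(\lambda^\top m)=0$. So $\lambda$ is orthogonal to the span in which it lies, and must be zero.

Almost surely, $m(Z_i)$ and $(\varphi,h_e)(Z_i)$ lie in the supports of their laws for all $i$. We work on this event. The function
$$
U(\lambda)=\prod_{i\in S}\{1+\lambda^\top m(Z_i)\}
$$
is then nonnegative and log-concave on $\mathcal K$. Let $U_*$ be its maximum, attained at $\lambda_*$.

*Step 1: $L(\mathcal M)\ge1/U_*$.* This is clear if $n=0$. Otherwise apply Lemma 1 with
$$
x=(\varphi,h_e^\top)^\top,\quad\mathcal Q=\mathcal M,\quad G_0=F,\quad T=L^{1/n},\quad\tau=L(\mathcal M)^{1/n}.
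$$
The constraints $G\varphi=\alpha_0$ and $Gh_e=0$ imply $G1=1$, so $\mathcal M$ has the required form. The functional $T$ is concave and homogeneous because the geometric mean is.

Write $w=\alpha_0v/\varphi=c_0+c_1^\top m$. Then $c_0=Fv\in[0,\tau]$. Take $G=\sum_{i\in S}p_i\delta_{Z_i}$ with $p_i=\alpha_0/[n\varphi(Z_i)\{w(Z_i)+\epsilon\}]$. This gives
$$
\prod_{i\in S}\{w(Z_i)+\epsilon\}^{-1/n}\le T(G)\le Gv\le1.
$$
Letting $\epsilon\downarrow0$ yields $\prod_{i\in S}w(Z_i)\ge1$.

If $c_0=0$, then $v=0$ almost surely, and hence at every selected record, which is impossible. So $c_0>0$. The projection $\lambda$ of $c_1/c_0$ onto the span of the support of $m$ belongs to $\mathcal K$, and
$$
1\le c_0^nU(\lambda)\le L(\mathcal M)U_*.
$$

*Step 2: two moment bounds.* For $\lambda\in\mathcal K$, put $\xi=1+\lambda^\top m$, so that $P\xi=1$. Define
$$
\chi(\lambda)=n_0P(\sqrt\xi-1)^2=2n_0(1-P\sqrt\xi).
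$$
This function is convex, vanishes at zero and is at most $2n_0$. For $\xi\ge0$,
$$
\xi^{5/6}\le\frac{\sqrt\xi+2\xi}3,\qquad
\frac2{1+\xi}-1+\frac{\xi-1}2=\frac{(\xi-1)^2}{2(1+\xi)}\le(\sqrt\xi-1)^2.
$$
Consequently, (7) gives
$$
\mathbb E\,U(\lambda)^{5/6}\le e^{-\chi(\lambda)/6},\qquad
\mathbb E\,U(\lambda/2)^{-1}\le e^{\chi(\lambda)}. \tag{8}
$$

*Step 3: a volume comparison.* If $\mathcal K=\{0\}$, then $U_*=1$ and the proof is complete. Otherwise use Lebesgue measure on the span of $\mathcal K$, whose dimension is at most $d$.

Let $\mathcal K_r=\{\lambda\in\mathcal K:\chi(\lambda)\le r\}$. For $r\ge d$, convexity gives $(d/r)\mathcal K_r\subset\mathcal K_d$. Hence $\operatorname{vol}(\mathcal K_d)>0$, and for all $r>0$,
$$
\operatorname{vol}(\mathcal K_r)\le\{1+(r/d)^d\}\operatorname{vol}(\mathcal K_d).
$$
Define
$$
A=\frac1{\operatorname{vol}(\mathcal K_d)}\int_{\mathcal K}U(\lambda)^{5/6}d\lambda,\qquad
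B=\frac1{\operatorname{vol}(\mathcal K_d)}\int_{\mathcal K_d}U(\lambda/2)^{-1}d\lambda.
$$
By (8), $\mathbb EB\le e^d$ and
$$
\mathbb EA\le\int_0^\infty\tfrac16e^{-r/6}\{1+(r/d)^d\}\,dr=1+d!\,(6/d)^d\le7^d.
$$

The map $\lambda\mapsto\frac56\lambda_*+\frac16(\lambda/2)$ sends $\mathcal K_d$ into $\mathcal K$, and its Jacobian is at least $12^{-d}$. Log-concavity and then Jensen's inequality give
$$
A\ge\frac{12^{-d}U_*^{25/36}}{\operatorname{vol}(\mathcal K_d)}\int_{\mathcal K_d}U(\lambda/2)^{5/36}d\lambda
\ge12^{-d}U_*^{25/36}B^{-5/36}.
$$
Thus $U_*^{1/2}\le(12^dA)^{18/25}B^{1/10}$. The two exponents sum to less than one, so Hölder's inequality yields
$$
\mathbb EU_*^{1/2}\le(84^{18/25}e^{1/10})^d\le e^{3.3d}.
$$
Together with Step 1, this proves the lemma. ∎

### S.3 Proofs of Theorems 1–4

**Proof of Theorem 1.** If $\hat F\in\mathcal Q$, then $2L(\mathcal Q)\ge L(\mathcal M)$ by (4). The Markov and Hölder inequalities, with Lemmas 2 and 3, give
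$$
\mathbb P_F(\hat F\in\mathcal Q)\le\{2\,\mathbb EL(\mathcal Q)\}^{1/3}\{\mathbb EL(\mathcal M)^{-1/2}\}^{2/3}
\le\exp\left\{\frac{\log2+6.6d-\Delta(\mathcal Q)}3\right\}.
$$
Finally, $\log2+6.6d\le8d$. ∎

**Proof of Theorem 2.** Put $s=8d+3t$ and $\Omega=\Omega_F(s)$.

We first show that $R_G$ has a minimizer for every $G\in\mathcal B(s)$. The measures $G_\gamma=(1-\gamma)F+\gamma G$, $0\le\gamma\le1$, lie in $\mathcal B(s)$. Consider the set of $\gamma$ for which $R_{G_\gamma}$ has a minimizer. It contains zero. It is closed, because the minimizers stay within $\Omega$ of $\theta_0$ and a limit of minimizers is a minimizer. It is also open. Indeed, at such a $\gamma$ the risks at $\theta_0\pm(\Omega+1)$ strictly exceed the risk at an intermediate point. These inequalities persist for nearby $\gamma$, where they force a minimizer by convexity. So the set is all of $[0,1]$.

Fix $r>r'>\Omega$, and let
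$$
g_\pm=\ell(\cdot,\theta_0\pm r)-\ell(\cdot,\theta_0\pm r').
$$
For $G\in\mathcal B(s)$, all minimizers of the convex function $R_G$ lie within $\Omega$ of $\theta_0$, so $Gg_\pm>0$. The moment sets $\mathcal Q_\pm=\{G\in\mathcal M:Gg_\pm\le0\}$ therefore satisfy $\Delta(\mathcal Q_\pm)\ge s$.

By Theorem 1, both $\hat Fg_+$ and $\hat Fg_-$ are positive with probability at least $1-2e^{-t}$. On this event $R_{\hat F}$ has a minimizer, and all its minimizers lie in $(\theta_0-r,\theta_0+r)$. Let $r\downarrow\Omega$. ∎

**Proof of Theorem 3.** Put $b=4\sqrt\kappa\,r$, $M=19\kappa\mu b^2$ and $f_G(\theta)=R_G(\theta)-R_G(\theta_0)$. For $G\in\mathcal B(s)$ we have $\|\theta_G-\theta_0\|\le r\le b/4$. Hence (5) gives
$$
f_G(\theta)\ge\mu(b^2-2br-2\kappa r^2)\ge\tfrac38\mu b^2\quad\text{if }\|\theta-\theta_0\|=b, \tag{9}
$$
$$
f_G(\theta)\le\kappa\mu\{(4b+r)^2+r^2\}\le M\quad\text{if }\|\theta-\theta_0\|=4b. \tag{10}
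$$

The unit sphere has an $\epsilon$-net with at most $(1+2/\epsilon)^q$ points. Rescale a $1/(102\kappa)$-net to the sphere in (9), and a $1$-net to the sphere in (10). Together they have at most $(208\kappa)^q$ points. At each point, the distributions that violate the corresponding final bound form a moment set disjoint from $\mathcal B(s)$. By Theorem 1 and a union bound, $f_{\hat F}$ satisfies all these bounds with probability at least $1-e^{-t}$.

Every unit vector has inner product at least $1/2$ with some point of a $1$-net. The convex hull of the outer net therefore contains the ball of radius $2b$ about $\theta_0$, and $f_{\hat F}\le M$ on that ball. Since $f_{\hat F}(\theta_0)=0$, convexity also gives $f_{\hat F}\ge-M$ there. It follows that $f_{\hat F}$ is $(2M/b)$-Lipschitz on the ball of radius $b$.

On the whole sphere of radius $b$, we conclude that
$$
f_{\hat F}\ge\left(\frac38-\frac{38}{102}\right)\mu b^2>0=f_{\hat F}(\theta_0).
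$$
By convexity, minimizers exist and all lie inside this sphere. ∎

**Proof of Theorem 4.** Each coordinate of a subgradient lies between two differences of losses, so $\dot\ell(\cdot,\theta)$ is integrable under every member of $\mathcal G$.

Appending $\dot\ell(\cdot,\theta_0)$ to $h$ in Lemma 3 gives $\mathbb EL(\mathcal M_{\theta_0})^{-1/2}\le e^{3.3(d+q)}$. Markov's inequality proves (a).

For (b), note that $\theta$ minimizes $R_G$ for every $G\in\mathcal M_\theta$. The hypothesis thus implies $\Delta(\mathcal M_\theta)\ge7(d+q)+3t$. Lemma 2 and Markov's inequality give the result. ∎

### S.4 Proof of Theorem 5

Put $k=\lfloor(d-4)/8\rfloor$ and $J=8k$. Then $k\ge11$ and $k\ge d/10$. Set
$$
\nu=\frac k{2n_0},\qquad\epsilon=\frac1{8n_0},\qquad\beta=\frac1{4\sqrt{n_0}}.
$$
Since $n_0\ge d$, we have $\nu+\epsilon<1$.

*Step 1: the code.* There are vectors $a_1,\dots,a_J\in\mathbb F_2^k$ such that the signs $c_j(u)=(-1)^{a_j\cdot u}$ satisfy
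$$
\frac1J\sum_{j=1}^Jc_j(u)c_j(u')\le\frac12\quad\text{for all }u\ne u'. \tag{11}
$$
This is the Gilbert–Varshamov argument. Choose the $a_j$ independently and uniformly. For each nonzero value of $u+u'$, Hoeffding's inequality bounds the probability of failure by $e^{-J/8}=e^{-k}$. A union bound suffices because $2^ke^{-k}<1$.

Fix such vectors. Let $\sigma(u)=(-1)^{a_0\cdot u}$, where $a_0\in\mathbb F_2^k$ will be chosen in Step 4.

*Step 2: the model.* Let $Z=(W,Y)$ with $g(Z)=Y\in\{-1,1\}$. The variable $W$ takes values in the disjoint union of a single point $*$, the set $\mathcal V=\{1,\dots,J\}\times\{-1,1\}$ and the set $\mathcal H=\mathbb F_2^k$. Writing $G(\cdot)$ for the marginal probabilities of $W$, impose the constraints
$$
G(\mathcal V)=\nu,\qquad G(\mathcal H)=\epsilon,\qquad
Gg=\frac\beta\epsilon\sum_{u\in\mathcal H}G(u)\sigma(u), \tag{12}
$$
$$
\frac J\nu\{G(j,1)-G(j,-1)\}=\frac1\epsilon\sum_{u\in\mathcal H}G(u)c_j(u),\qquad j=1,\dots,J. \tag{13}
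$$
These are $J+3\le d-1$ moment equations. They define $h$, after padding with zero coordinates if necessary.

For $u\in\mathcal H$, let $F_u$ give $W$ mass $\nu/J$ at each point $(j,c_j(u))$, mass $\epsilon$ at $u$, and the remaining mass at $*$. Under $F_u$, let $Y$ be independent of $W$ with mean $\beta\sigma(u)$. Then $F_u\in\mathcal M$. Take $\mathcal F=\{F_u:u\in\mathcal H\}$.

*Step 3: the modulus.* Fix $F=F_u$ and $G\in\mathcal M$, and write $G(u)=(1-\gamma)\epsilon$ with $0\le\gamma\le1$. Let $\mathcal V_u=\{(j,-c_j(u)):1\le j\le J\}$, which has probability zero under $F_u$.

Multiply (13) by $c_j(u)/J$ and sum over $j$. By (11) and (12),
$$
1-\frac{2G(\mathcal V_u)}\nu\le(1-\gamma)+\frac\gamma2.
$$
So $G(\mathcal V_u)\ge\nu\gamma/4$. Because the plan is uniform, the Cauchy–Schwarz inequality gives $\rho^2(G)\le1-G(\mathcal V_u)$. Therefore
$$
\Delta(G)\ge n_0\nu\gamma/4=k\gamma/8.
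$$
The last equation in (12) now gives
$$
|Gg-F_ug|\le2\beta\gamma\le\frac{16\beta\,\Delta(G)}k\le\frac{40\,\Delta(G)}{d\sqrt{n_0}}. \tag{14}
$$
This proves (a), for any choice of $a_0$.

*Step 4: the parity is rarely revealed.* Let $u$ be uniform on $\mathcal H$, and draw the data from $F_u$. Give each selected record the type $*$, $\mathcal H$ or $j$, according as $W=*$, $W\in\mathcal H$ or $W=(j,\pm1)$. The set $S$ and the types are independent of $u$, and their law does not involve $a_0$.

Let $\mathcal J$ be the set of indices $j$ that occur as types, and let $\mathcal A=\operatorname{span}\{a_j:j\in\mathcal J\}$. Apply (7) to the function that equals $2$ when $W\in\mathcal V$ and $1$ otherwise. This gives
$$
\mathbb E|\mathcal A|\le\mathbb E2^{|\mathcal J|}\le e^{n_0\nu}=e^{k/2}.
$$
Averaging over the $2^k$ possible vectors, we can fix a nonrandom $a_0$ such that
$$
\mathbb P(a_0\in\mathcal A)\le e^{k/2}2^{-k}\le1/8,
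$$
where the last inequality uses $k\ge11$.

A record of type $\mathcal H$ is selected with probability at most $n_0\epsilon=1/8$. Let $\mathcal E$ be the event that no such record is selected and $a_0\notin\mathcal A$. Then $\mathbb P(\mathcal E)\ge3/4$.

*Step 5: the error probability.* On $\mathcal E$, the selected values of $W$ reveal only the types and the linear forms $a_j\cdot u$ for $j\in\mathcal J$. Since $a_0$ lies outside their span, $\sigma(u)$ is conditionally uniform on $\{-1,1\}$.

Given these values and $\sigma(u)$, the selected responses are independent signs with mean $\beta\sigma(u)$. Their two possible joint laws have squared affinity $(1-\beta^2)^n$. The total variation distance between these laws is thus at most $\{1-(1-\beta^2)^n\}^{1/2}\le\beta\sqrt n$. The capture histories add no information about $u$.

Any guess of $\sigma(u)$ is therefore wrong with probability at least
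$$
\tfrac12\mathbb E\{I(\mathcal E)(1-\beta\sqrt n)\}\ge\tfrac12\left(\tfrac34-\beta\sqrt{n_0}\right)=\tfrac14.
$$
If $|\breve\theta-F_ug|<\beta$, then the sign of $\breve\theta$ equals $\sigma(u)$. Hence the average over $u$ of $\mathbb P_{F_u}(|\breve\theta-F_ug|\ge\beta)$ is at least $1/4$, which proves (b). ∎

### S.5 Proofs of the corollaries

For Corollary 1, Theorem 2 and (1) give $\Gamma(d,t)\le3+8d/t$, which is at most $11d/t$ when $t\le d$. If $A<d/(160t)$, then Theorem 5(a) gives $A\,\Omega_F(t)<1/(4\sqrt{n_0})$ throughout $\mathcal F$. By Theorem 5(b), every estimator exceeds this bound with probability at least $1/4$ at some $F\in\mathcal F$. Since $2e^{-t}<1/4$ for $t\ge3$, the lower bound follows.

For Corollary 2(a), the hypothesis implies $\Omega_F\{8d+3\log(2/a)\}\le\eta$, so Theorem 2 applies. For (b), Proposition 1 gives $a\ge4^{-\Delta(G)-1}$ for every $G$ in the definition of $\mathcal I_F(2\eta)$. Taking the infimum of $\Delta(G)$ gives the claim. For (c), inequality (14) shows that $|Gg-Fg|>1/(8\sqrt{n_0})$ implies $\Delta(G)>d/320$. The final assertion follows from Theorem 5(b). ∎
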